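\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\dt}{\partial_t}
\newcommand{\dx}{\partial_x}
\newcommand{\dz}{\partial_z}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\rad}{rad}

\title[Symmetry bounds for higher-order Herglotz problems]{Sharp bounds on the
Noether symmetries of regular analytic higher-order problems of Herglotz type}
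\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many Noether symmetries, acting on time, state and control,
a higher-order variational problem of Herglotz type can have. The Lagrangian
has order $n\geq2$ in $m$ unknown functions, with $(m,n)\neq(1,2)$. It is real
analytic and satisfies the strengthened Legendre condition. The maximum is then
$2mn+\binom m2+5$. Our main theorem gives the maximum among the problems that no
local change of the action variable makes classical. It equals
$mn+\binom m2+3$, except that it is $(m+2)(m+3)/2$ for $n=2$, it is $2n+5$ for
$m=2$ and $n\geq3$, and it is $8$ and $10$ for scalar problems of orders three
and four. Above these thresholds, symmetry alone forces a Herglotz problem to be
classical near every point of a dense open set.
\end{abstract}

\maketitle


\section{Introduction}

The variational principle of Herglotz \cite{Herglotz} defines the action by a
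differential equation instead of an integral. Its version of order $n$, due to
Santos, Martins and Torres \cite{SMT14}, asks for curves $x:[a,b]\to\R^m$ such that
\begin{equation}
\label{PH}
\tag{$H_n$}
\begin{gathered}
z(b)\longrightarrow\text{extr},\\
\dot z(t)=L\bigl(t,x(t),\dot x(t),\ldots,x^{(n)}(t),z(t)\bigr),\qquad z(a)=\gamma .
\end{gathered}
\end{equation}
When $L$ does not contain $z$, this is the classical problem
\begin{equation}
\label{PC}
\int_a^b L\bigl(t,x(t),\ldots,x^{(n)}(t)\bigr)\,dt\longrightarrow\text{extr}.
\end{equation}
The dependence on $z$ may be only apparent. For linear friction, $L=L_0-cz$
with $L_0$ free of $z$, the variable $\tilde z=e^{ct}z$ turns \eqref{PH} into
\eqref{PC} with Lagrangian $e^{ct}L_0$. We call \eqref{PH} \emph{nonclassical}
if no substitution $\tilde z=\tilde z(t,x,\ldots,x^{(n-1)},z)$ achieves this,
even locally. Changes of the action variable are studied for $n=1$ in \cite{LGL}.

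Noether's theorem was extended to first-order Herglotz problems by Georgieva and
Guenther \cite{GG}, and to \eqref{PH} by Santos, Martins and Torres
\cite{SMT15}, who used optimal control. Each symmetry gives a constant of
motion, which contains the nonlocal factor
$\psi_z(t)=\exp\int_t^b L_z\,d\theta$. Contact-geometric and invariant
formulations of the higher-order theory are given in \cite{LGLMR,GTF}. Such
theorems start from a given symmetry. They leave open how much symmetry is
available in the problems for which they are really needed, the nonclassical ones.

We answer this question for real analytic Lagrangians that satisfy the
strengthened Legendre condition, in all orders $n\geq2$ and all dimensions $m$
with $(m,n)\neq(1,2)$. The symmetries counted are the infinitesimal
transformations of time, state and control. We prove that they form a Lie
algebra of dimension at most $2mn+\binom m2+5$, and that for nonclassical
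problems the largest possible dimension is exactly
\begin{equation}
\label{delta}
\delta(m,n)=
\begin{cases}
(m+2)(m+3)/2 & \text{if } n=2,\ m\geq2,\\
2n+5 & \text{if } m=2,\ n\geq3,\\
8 & \text{if } m=1,\ n=3,\\
10 & \text{if } m=1,\ n=4,\\
mn+\binom m2+3 & \text{otherwise}.
\end{cases}
\end{equation}
Thus, in the last case, a dependence on the action that cannot be removed lowers
the maximal number of Noether constants by $mn+2$. For fixed $m$ and large $n$,
about half of them are lost. The first, third and fourth values are attained by
problems invariant under the M\"obius group, under $SL(3,\R)$ and under
$Sp(4,\R)$, respectively.

The closest earlier work concerns $m=1$. Gonz\'alez-L\'opez \cite{GL} found
sharp symmetry bounds for \eqref{PC}. The constraint in \eqref{PH} is a Monge
equation, and for $m=1$, $n\geq3$, the maximum $2n+5$ and the uniqueness of the
maximal model are due to Doubrov and Zelenko (see \cite{DZ11}) and to Anderson
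and Kruglikov \cite{AK}. The classical problems are characterized in
\cite[Proposition~2.1]{DZ11} by a symmetry that moves only $z$. General criteria
for finiteness of the symmetry algebra appear in \cite{DZ26}. These results do
not give the threshold \eqref{delta}, which to our knowledge is new.

We use graded symbol algebras in the manner of Tanaka \cite{Tanaka}, and we borrow
from Kruglikov and The \cite{KT} the observation that at generic points these
algebras are stable under the negative part of the model. This suffices for the
first bound, but not for \eqref{delta}, because the symbol algebra at a point
does not show whether a symmetry moves only $z$. We therefore compare it with the
gradings defined by all jets of lower order. The Legendre condition prevents
certain commutators from vanishing. In a nonclassical problem with too many
symmetries, these commutators would keep the derived series of a solvable ideal
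from terminating.

Section~\ref{sec:prelim} fixes the definitions and recalls Noether's theorem
(Theorem~\ref{thm:noether}) and the results of Lie theory that we need.
Section~\ref{sec:main} contains the general bound (Theorem~\ref{thm:max}), the
estimates for nonclassical problems
(Propositions~\ref{prop:high}--\ref{prop:scalar}), and the main theorem with the
examples that attain \eqref{delta} (Theorem~\ref{thm:main}).
Section~\ref{sec:conc} has some closing remarks.


\section{Preliminaries}
\label{sec:prelim}

We write $x_k$ for $x^{(k)}$ and $p_k$ for $t^k/k!$. The \emph{control} is
$u=x_n$, and a \emph{state}, with time included, is
$q=(t,x_0,\ldots,x_{n-1},z)$. The total derivative is
$D=\dt+\sum_{k\geq0}x_{k+1}\partial_{x_k}+L\dz$. Throughout we assume:
\begin{enumerate}
\item[(A)] $n\geq2$, $(m,n)\neq(1,2)$, $L$ is real analytic on a connected open
set $M$ of pairs $(q,u)$, and $L_{uu}$ is positive definite.
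\end{enumerate}
The negative definite case reduces to this one by $z\mapsto-z$. All functions
and vector fields are analytic.

\begin{definition}[Symmetry of problem \eqref{PH}]
A vector field $Y=T\dt+\sum_{k=0}^nX_k\partial_{x_k}+Z\dz$ on $M$ is a
\emph{symmetry} if, identically in $(q,u,x_{n+1})$,
\begin{equation}
\label{sym}
X_k=DX_{k-1}-x_k\,DT\quad(1\leq k\leq n),\qquad DZ=Y(L)+L\,DT .
\end{equation}
\end{definition}

Equivalently, $Y$ preserves the Pfaffian system $dx_{k-1}-x_k\,dt$,
$dz-L\,dt$. Hence the symmetries form a Lie algebra $\fg$. Equations
\eqref{sym} are the infinitesimal form of the invariance of the control system
used in \cite{SMT15}. We omit the further condition imposed there on the
transformation of time. This only enlarges the class, and the conservation law
persists.

\begin{theorem}[Noether's theorem for problem \eqref{PH}, cf.\ \cite{SMT15}]
\label{thm:noether}
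Consider a smooth solution of $\dot z=L$ with multipliers satisfying
\[
\dot\psi_z=-\psi_zL_z,\quad
\dot\psi_i=-\psi_{i-1}-\psi_zL_{x_{i-1}}\ \ (1\leq i\leq n),\quad
\psi_0=0,\quad \psi_n=-\psi_zL_u .
\]
For every symmetry, the following quantity is constant along it:
\begin{equation}
\label{constant}
\sum_{i=1}^n\psi_i\cdot(X_{i-1}-x_iT)+\psi_z(Z-LT).
\end{equation}
\end{theorem}

\begin{proof}
Put $Q_k=X_k-x_{k+1}T$ and $R=Z-LT$. By \eqref{sym}, $DQ_{k-1}=Q_k$ and
$DR=L_zR+\sum_kL_{x_k}Q_k$. The derivative of \eqref{constant} therefore
telescopes to $(\psi_n+\psi_zL_u)Q_n=0$.
\end{proof}

\begin{definition}[Nonclassical problem]
Problem \eqref{PH} is \emph{classical} on an open subset of $M$ if there is a
function $\tilde z(q)$ there such that $\tilde z_z\neq0$ and $D\tilde z$ does
not depend on $z$. It is \emph{nonclassical} if it is classical on no nonempty
open subset.
\end{definition}

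A \emph{point field} has the form $T(t,x)\dt+X(t,x)\dx$. For $m=1$, a
\emph{contact field} is given by a characteristic $Q(t,x_0,x_1)$ through
$T=-Q_{x_1}$ and $X=Q+x_1T$. Both are prolonged by the first formula in \eqref{sym}.

\begin{theorem}[Symmetries of the trivial equation \cite{GGGL,Olver}]
\label{thm:trivial}
For $n\geq2$, the point symmetries of $x^{(2n)}=0$, and for $m=1$ also its contact
symmetries, are spanned by
\begin{equation}
\label{trivial}
\dt,\quad t\dt,\quad t^2\dt+(2n-1)tx\dx,\quad Ax\dx,\quad p_kv\dx\ \ (0\leq k<2n),
\end{equation}
where $A\in\mathfrak{gl}(m)$ and $v\in\R^m$.
\end{theorem}

\begin{theorem}[Lie's classification \cite{DK,Olver}]
\label{thm:lie}
Let $m=1$. Near a generic point, a finite-dimensional Lie algebra of holomorphic
contact fields of dimension greater than $7$ either preserves a field of lines in
the contact planes, or is contact equivalent to the algebra
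$\mathfrak{sp}(4,\mathbb C)$ whose characteristics are the quadratic forms in
$1$, $t$, $x_1$, $tx_1-2x_0$. If it preserves two such fields of lines, that is,
a second-order equation, then its dimension is at most $8$.
\end{theorem}

We also use three facts on a finite-dimensional Lie algebra $\fv$
\cite{Bourbaki}. The kernel of its Killing form is a solvable ideal. The ideal
$[\fv,\rad\fv]$ acts as zero in every finite-dimensional irreducible
representation. Finally, if $[H,F]=F\neq0$ and $H\in[\fv,F]$, then $H$ and $F$
lie in a subalgebra $\mathfrak{sl}(2)$ (Morozov's lemma).


\section{Main results}
\label{sec:main}

Restriction to an open set is injective on symmetries, so we may take $M$ to be
a small box. Our first lemma is of Lie--B\"acklund type; compare \cite{AKO} and
\cite[Theorem~2]{AK}.

\begin{lemma}[Projectability]
\label{lem:proj}
For every symmetry $Y$, the component $Z$ does not depend on $u$, and the other
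components are those of a prolonged field $\bar Y$. This is a point field if
$m\geq2$ and a contact field if $m=1$.
\end{lemma}

\begin{proof}
Let $Q=Q_0$, so that $Q_k=D^kQ$. The coefficients of $x_{n+1}$ in these
identities show that $Q_0,\ldots,Q_{n-2}$ do not depend on $u$ and that
$\partial Q_{n-1}/\partial u=-TI$. If $n\geq3$, then $Q_{x_{n-1}}+Q_zL_u=0$, and
differentiation in $u$ gives $Q_z=0$. If $n=2$, then $Q_{x_1}+Q_zL_u=-TI$. After
differentiation in $u$, the left side has rank at most one and the right side is
scalar. Since $m\geq2$, again $Q_z=0$. As $D^{n-2}Q$ does not contain $x_n$, we get
$Q=Q(t,x_0,x_1)$ and $Q_{x_1}=-TI$. For $m\geq2$, equality of mixed partial
derivatives gives $T_{x_1}=0$. Finally, the coefficient of $x_{n+1}$ in the last
equation of \eqref{sym} gives $Z_u=LT_u=0$.
\end{proof}

So symmetries are vector fields on the state space that preserve the direction
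$\dz$. At a given point of $M$ the multipliers $\psi_1,\ldots,\psi_{n-1},\psi_z$
can be prescribed freely. Hence \eqref{constant} vanishes on all extremals only if
$Q=0$ and $Z=LT$, that is, only if $Y=0$. Thus $\dim\fg$ is the number of
linearly independent constants \eqref{constant}.

Call $Y$ \emph{vertical} if $\bar Y=0$. In this case \eqref{sym} reads
$DZ=ZL_z$, or $[Z\dz,D]=0$. The relation $\tilde z_z=1/Z$ shows that a problem
is nonclassical exactly when it has no nonzero vertical symmetry on any open set.

The translations of $t$ and $z$, together with the maps $x\mapsto x+p(t)$ with
$\deg p<n$, act simply transitively on states. Let $\fN$ be their Lie algebra, so
$\dim\fN=mn+2$. Given a state $q$, we use these maps to center the coordinates at
$q$. Give $t$ and $z$ degree $1$ and $x_k$ degree $n-k$. The \emph{degree} of a
vector field is that of its lowest homogeneous part, and this part is its
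\emph{symbol} $\sigma(Y)$. The degree is nonnegative exactly when $Y$ vanishes
at $q$. By \eqref{sym}, the symbol of a symmetry is a symmetry of
\[
\dot z=\ell(u),\qquad \ell(u):=L(q,u).
\]
Let $\fG=\bigoplus\fG_d$ be the algebra of polynomial symmetries of this model.
Its negative part is $\fN$, which is generated by $\fG_{-1}$. The symbols of the
elements of $\fg$ span a graded subalgebra $\fh\subset\fG$, and $\dim\fh=\dim\fg$.

A vertical element of $\fG$ satisfies $DZ=0$. Since $\ell$ is not affine, this
forces $Z$ to be constant. We therefore write elements of $\fG_d$, $d\geq0$, by
their projections. With $\zeta(Y):=Z(q)$, it also follows for $Y\in\fg$ and
$d\geq0$ that
\begin{equation}
\label{zeta}
\deg\bar Y\geq d\ \text{ and }\ \zeta(Y)=0\quad\Longrightarrow\quad\deg Y\geq d .
\end{equation}

Put $g=\ell''$ and $C=\ell'''$, and let $U$ be the space of $v\in\R^m$ for which
$g(v,\cdot)$ does not depend on $u$. For $v\in U$ we have $\ell'(u)v=g(v,u)+c$.
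Then $\fG_0$ contains the \emph{boost} $B_v$, as well as the Euler field $E$:
\[
B_v=p_nv\dx+\bigl(g(v,x_{n-1})+ct\bigr)\dz,\qquad E=t\dt+nx\dx+z\dz .
\]

\begin{lemma}[The model algebra]
\label{lem:model}
\leavevmode
\begin{enumerate}
\item[(i)] An element of $\fG_0$ has the form $\alpha t\dt+(Ax+p_nv)\dx$, with
$Z_z=\beta$ constant. It acts on the controls by the affine field
$\xi=v+(A-n\alpha)u$, and $\mathcal L_\xi g=(\beta-\alpha)g$. The kernel of this
action is $\R E$.
\item[(ii)] If $C(u_0)\neq0$, the fields $\xi$ that vanish at $u_0$ are skew for
$g(u_0)$ and preserve $C(u_0)$. They span at most $\binom{m-1}2$ dimensions.
\item[(iii)] If $\ell=\frac12|u|^2$, then $\fG$ is spanned by $\dz$ and lifts of
the fields \eqref{trivial} with $A\in\mathfrak{co}(m)=\R I\oplus\mathfrak{so}(m)$.
For any $\ell$ and $d$, $\dim\fG_d$ is at most its value in this case.
\item[(iv)] Let $n\geq3$. A point field in $\fG_1$ has the form
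\[
\alpha p_2\dt+(tAx+p_{n+1}v)\dx,\qquad A=\tfrac\alpha2(n-1+n\Pi),
\]
where $\Pi$ is the $g$-orthogonal projection on $U$. If $\alpha=0$, then
$v\in U$. If $U=0$, then $\fG$ has no nonzero point field of degree $\geq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every element $Y$ of $\fG$, the field $[\dz,Y]$ is vertical, so $Z_z$ is constant.

(i) The form follows from homogeneity. By \eqref{sym},
$\xi\ell-(\beta-\alpha)\ell$ is affine in $u$. Now differentiate twice.

(ii) Put $c=\beta-\alpha$. The linear part of $\xi$ multiplies both $g(u_0)$ and
$C(u_0)$ by $c$. Hence it is $\frac c2I$ plus a skew map that multiplies $C(u_0)$
by $-\frac c2$, and so $c=0$. The connected stabilizer of a nonzero cubic form in
$SO(m)$ is not transitive on spheres, so for $m\geq2$ its orbits have dimension
at most $m-2$. It acts effectively and isometrically on a principal orbit, which
gives the bound.

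(iii) For $\ell=\frac12|u|^2$, the projection of a symmetry changes $\ell\,dt$ by a
constant multiple and a total derivative. It therefore preserves $x^{(2n)}=0$, and
Theorem~\ref{thm:trivial} and (i) leave only the stated fields. Each of them does
change $\ell\,dt$ in this way. For general $\ell$ and any $u_0$, substitute
$x+p_nu_0$ for $x$, change $x$ linearly, and add to $z$ a linear function of
$(t,x_{n-1})$, to obtain $\ell=\frac12|u|^2+O(|u|^3)$. Grade a second time, giving
$t$, $x_k$, $z$ the values $0$, $1$, $2$. The lowest parts of the elements of
$\fG_d$ are then symmetries of degree $d$ of the quadratic model.

(iv) By homogeneity the field has the stated form for some $A$, and $Z_z=0$.
Equation \eqref{sym} reads
\[
DZ=\ell'(u)(t\xi+Gx_{n-1})+\alpha t\ell,\qquad
\xi=v+(A-n\alpha)u,\quad G=nA-\tbinom n2\alpha .
\]
The terms in $x_{n-1}$ give $g(G\,\cdot,\cdot)=Z_{x_{n-1}x_{n-1}}$. So $G$ is
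symmetric with values in $U$, and vanishes on $U^\perp$. The terms in $t$ give
$\mathcal L_\xi g=-\alpha g$, which on $U$ says $2(A-n\alpha)=-\alpha$. This
proves the formula for $A$, and also that $v\in U$ when $\alpha=0$.

A point field of degree $2$ has $T=\tau p_3+\lambda(x)$, with $\lambda$ linear
and $\lambda=0$ unless $n=3$. For $n=3$, its bracket with $p_2y\dx$ has
$\alpha=\lambda(y)$ and $\operatorname{tr}A=-\lambda(y)$, so $\lambda=0$. Also
$\tau=0$, because $\dt$ and $t^3\dt$ generate an infinite-dimensional algebra.
If $U=0$, the field therefore commutes with $\fG_{-1}$. A field that commutes with
the transitive algebra $\fN$ and vanishes at the origin is zero. Higher degrees
follow by induction.
\end{proof}

In particular, $\fg$ is finite dimensional. We now let the base point move. The
elements of a subspace of $\fg$ that have degree $\geq d$ at $q$ are defined by
linear conditions depending analytically on $q$. They form a vector bundle over a
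dense open set. We call $q$ \emph{generic} if it lies in this set for each of the
finitely many systems of linear conditions used below. \emph{From now on $q$ is
generic.}

Let $N\in\fN$, and let $Y_\varepsilon$ be a section of such a bundle along
$\exp(\varepsilon N)q$, with value $Y$ and derivative $Y'\in\fg$ at
$\varepsilon=0$. The pull-back of $Y_\varepsilon$ by $\exp(\varepsilon N)$
satisfies the conditions at the origin. Differentiating, we find that
\begin{equation}
\label{move}
Y'+[N,Y]\ \text{ satisfies the same linear conditions as }Y .
\end{equation}
Taking $N$ of degree $-1$ gives $[\fN,\fh]\subset\fh$. Moreover, if $[N,Y]$
itself always satisfies the conditions, then the fibre of the bundle is constant
along the curve.

\begin{lemma}[Dilations]
\label{lem:dil}
If $\fh_0$ contains $E+B_v$ for some $v\in U$, then the problem is locally
equivalent to $\dot z=\ell(u)$, and $\fg$ contains a nonzero vertical symmetry.
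\end{lemma}

\begin{proof}
The operator $\ad B_v$ kills $\dz$ and lowers the degree of characteristics as
polynomials in $(x_0,x_1)$. So it is nilpotent, and $\ad(E+B_v)$ has the single
eigenvalue $d$ on $\fG_d$. Hence $\fN\subset\fh$. Take a symmetry with symbol
$E+B_v$. The sum of its generalized eigenspaces in $\fg$ with negative eigenvalues
is a subalgebra, which $\sigma$ identifies with $\fN$. Both algebras are simply
transitive on states, so a local diffeomorphism fixing $q$ intertwines them. Its
differential at $q$ fixes $\dt$, $\partial_{x_{n-1}}$ and $\dz$. It thus fixes the
admissible velocities $\dt+u\partial_{x_{n-1}}+\ell(u)\dz$, which at $q$ are common
to both problems. By invariance, it matches their admissible directions everywhere
and preserves the direction $\dz$. The element corresponding to $\dz\in\fN$ is
vertical.
\end{proof}

\begin{theorem}[Maximal symmetry of problem \eqref{PH}]
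\label{thm:max}
Under \textup{(A)}, $\dim\fg\leq2mn+\binom m2+5$. Equality holds for
$L=\frac12|x^{(n)}|^2$. Every problem for which it holds is mapped to this one,
near generic points, by a diffeomorphism that preserves admissible curves.
\end{theorem}

\begin{proof}
The bound and the example are Lemma~\ref{lem:model}(iii). In the case of equality,
$\fh=\fG$ and $\dim\fG_0=m+\binom m2+2$. Then $C=0$ by
Lemma~\ref{lem:model}(ii), and Lemma~\ref{lem:dil} applies.
\end{proof}

We turn to nonclassical problems. \emph{Up to and including
Proposition~\ref{prop:two}, the problem is nonclassical and all the fields
$\bar Y$ are point fields.} The second condition is automatic for $m\geq2$. By the
first, $Y\mapsto\bar Y$ is injective. We denote by $\fr$ the kernel of the
Killing form of $\fg$.

\begin{lemma}[Degree zero]
\label{lem:zero}
The algebra $\fh_0$ acts faithfully on the controls. We have
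$\dim\fh_0\leq\binom m2+1$, unless $\ell$ is quadratic and $\fh_0$ contains all
boosts.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dil}, $E\notin\fh_0$. If $C\neq0$, then
Lemma~\ref{lem:model}(ii) gives $\dim\fh_0\leq m+\binom{m-1}2=\binom m2+1$. If
$C=0$, then $\fh_0$ embeds in $\mathfrak{co}(m)\ltimes\R^m$. Its translations
form an invariant subspace, of dimension $i$ say, so
$\dim\fh_0\leq i+1+\binom m2-i(m-i)$. This proves the bound for $i<m$. An element
that acts as a translation is $\alpha E+B_v$, and $\alpha=0$ by Lemma~\ref{lem:dil}.
\end{proof}

Next we introduce the gradings of lower order. Let $0\leq s\leq n-2$. In centered
coordinates, grade point fields by giving $t$ the value $1$ and $x$ the value
$s+1$. Let $\hat Y$ be the lowest part of $\bar Y$. We call its degree $d$ the
\emph{$s$-degree} of $Y$, we call $k=d+s+1$ the \emph{weight}, and we call $Y$ a
\emph{lift} of $\hat Y$. The weight depends only on the $s$-jet
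$(t,x_0,\ldots,x_s)$ of $q$. Moving $q$ over this jet amounts to substituting
$x+t^{s+1}\eta$ for $x$ in $\hat Y$.

For a subalgebra $\fa\subset\fg$, let $\fa^k$ consist of its elements of weight
$\geq k$, and let $\hat\fa$ be the graded algebra spanned by the lowest parts. By
\eqref{move}, $\hat\fa$ is stable under brackets with $\dt$ and with
$p_iy\dx$ for $i\leq s$. Together with these fields it spans a finite-dimensional
algebra $\tilde\fa$. A nonzero homogeneous element of $\hat\fa$ of maximal degree
is a \emph{top} element. It commutes with all elements of $\hat\fa$ of positive degree.

If $P$ is homogeneous of weight $k$, its $X$-component on $x=0$ is $p_kv$ for some
vector $v=v(P)$. Since $s+1<n$, every lift $Y$ of $P$ satisfies
\begin{equation}
\label{compare}
\bar Y=p_kv(P)\dx+(\text{terms of degree}>k-n\text{ at }q).
\end{equation}
We write $\dt P$ for $[\dt,P]$.

\begin{lemma}[Commutators that do not vanish]
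\label{lem:comm}
\leavevmode
\begin{enumerate}
\item[(i)] Let $Y_1\in\fg$ have weight $n$, with $\zeta(Y_1)=0$ and
$v=v(\hat Y_1)\neq0$. Then $v\in U$ and $\sigma(Y_1)=B_v$. If $Y_2$ is a lift of
$\dt\hat Y_1$, then $\zeta([Y_1,Y_2])=-g(v,v)\neq0$.
\item[(ii)] Let $P\in\hat\fa$ have weight $k\geq n+1$ and $v(P)\neq0$. If
$s=n-2$, assume also that $\dt^{k-n}P$ and $\dt^{k-n+1}P$ commute. Then
$[\fa,\fa]^{n+1}$ contains an element with $\zeta\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{zeta} and \eqref{compare}, $\sigma(Y_1)$ has degree zero and
projects to $p_nv\dx$. The $s$-degree of $Y_1$ is $r=n-1-s>0$, so $\ad Y_1$ is
nilpotent on $\fg$. If $\sigma(Y_1)$ had $\beta\neq0$, then
$\beta\dz=[\dz,\sigma(Y_1)]\in\fh$ would be an eigenvector of $\ad\sigma(Y_1)$
with nonzero eigenvalue. So $\beta=0$, $v\in U$ and $\sigma(Y_1)=B_v$. Now
$\sigma(Y_2)=p_{n-1}v\dx+c\dz$, and the bracket of the two symbols is $-g(v,v)\dz$.

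(ii) Take a lift $Y\in\fa^{n+1}$ of $\dt^{k-n-1}P$. By \eqref{move} with $N=\dt$,
$Y_1=-Y'$ is a lift of $\dt^{k-n}P$. If $\zeta\neq0$ on $\fa^{n+1}$, we add an
element of $\fa^{n+1}$ to obtain $\zeta(Y_1)=0$. Otherwise, by genericity and
\eqref{zeta}, each $Y_\varepsilon$ has degree $\geq1$ at its base point, and
\eqref{move} gives $\zeta(Y_1)=0$. Choose $Y_2\in\fa$ as in (i). The weight of
$[Y_1,Y_2]$ is at least $n+r-1$, which suffices if $r\geq2$. If $r=1$, the lowest
parts commute, so the weight is again at least $n+1$.
\end{proof}

\begin{lemma}[Time components]
\label{lem:time}
Let $s\geq1$, and let $P\in\hat\fa$ have degree $d\geq2$ and $T\neq0$. Then $\fa$
is not solvable. If, moreover, $P$ is a top element and $d\leq s+1$, then $s=1$,
$d=2$ and $T=t\lambda(x)+\tau t^3$ with $\lambda$ a nonzero linear form.
\end{lemma}

\begin{proof}
The fields in $\tilde\fa$ with $T=T(t)$ form a subalgebra. It maps onto a
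finite-dimensional algebra of polynomial fields on the line that contains $\dt$.
These polynomials therefore have degree at most $2$. They have degree at most $1$ if
$\fa$, and hence $\tilde\fa$, is solvable. Let $\nu$ be the degree of $T$ in
$x$, so that $\nu(s+1)\leq d+1$. For suitable $y$, the $T$-component of
$(\ad p_sy\dx)^\nu P$ is a nonzero multiple of $t^{d+1-\nu}$. Since
$d+1-\nu\geq(d+1)/2>1$, the algebra $\fa$ is not solvable.

If $d\leq s+1$, then $\nu\leq1$. Hence $\nu=1$, $d=2$ and $s\leq2$. Suppose that
$s=2$. After a substitution $x\mapsto x+t^3\eta$ we have
$P=\lambda(x)\dt+(p_2Ax+p_5v)\dx$ with $\lambda\neq0$. The $T$-component of
$[\dt P,P]=0$ gives $\lambda A=0$. Then the $T$-component of $[[p_2y\dx,P],P]$ is
$-2t\lambda(x)\lambda(y)$. This is impossible for a top element.
\end{proof}

\begin{lemma}[Solvable ideals]
\label{lem:solv}
Let $1\leq s\leq n-2$. If $\hat\fa$ has a top element of weight $k\geq n+1$ with
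$T=0$, then, after a small move of $q$ over its $s$-jet, $[\fa,\fa]^{n+1}$ contains
an element with $\zeta\neq0$. Consequently, $\fr^{n+1}=0$.
\end{lemma}

\begin{proof}
After such a move, the top element is $P=(p_kv+p_dAx+O(|x|^2))\dx$ with
$v\neq0$ and $d\geq2$. On $x=0$, the relation $[P,\dt P]=0$ reads
$(p_{d-1}p_k-p_dp_{k-1})Av=0$. So $Av=0$. If $s=n-2$, the two derivatives in
Lemma~\ref{lem:comm}(ii) are $(p_nv+tAx)\dx$ and $(p_{n-1}v+Ax)\dx$, and they
commute. That lemma gives the first assertion.

If $\fa$ is solvable and $\fa^{n+1}\neq0$, its top elements have $T=0$ by
Lemma~\ref{lem:time}, so $[\fa,\fa]^{n+1}\neq0$. Thus $\fr^{n+1}\neq0$ would make
every term of the derived series of $\fr$ nonzero.
\end{proof}

The next result is the central step. It extends the last conclusion from $\fr$ to
$\fg$, with one exception.

\begin{proposition}[Descent]
\label{prop:descent}
Let $n\geq3$, and suppose that $\fg^{n+1}\neq0$ for $s=n-2$. Then $n=3$, the top
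degree of $\hat\fg$ is $2$, and every top element has $T=t\lambda(x)+\tau t^3$
with $\lambda\neq0$.
\end{proposition}

\begin{proof}
Take the least $s\geq1$ for which $\fg^{n+1}\neq0$. Let $d\geq2$ be the top
degree, $k=d+s+1\geq n+1$, and let $Y$ be a lift of a top element $P$. By
Lemma~\ref{lem:solv}, $Y\notin\fr$. Every $W\in\fg$ has $s$-degree at least
$-(s+1)$. If $d>s+1$, then $\ad Y\ad W$ would be nilpotent for all $W$. Hence
$d\leq s+1$.

\emph{The case $d=s+1$.} Suppose that $P$ has $T=0$. Let $y\dx$ be the part of
$\bar W$ of $s$-degree $-(s+1)$. The trace of $\ad Y\ad W$ equals that of
$\ad P\ad(y\dx)$ on $\hat\fg$. Let $\fv\subset\tilde\fg$ be the subalgebra of
fields with constant $T$, and $\fv_0$ its ideal of fields with $T=0$. The elements
of $\fv_0$ that vanish on $t=0$ form a nilpotent ideal of $\fv_0$. So
$ty\dx\in\rad\fv_0\subset\rad\fv$, and $y\dx=[\dt,ty\dx]\in[\fv,\rad\fv]$. Since
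$P\in\fv$, the trace is zero, contrary to $Y\notin\fr$. Hence every top element has
$T\neq0$. Lemma~\ref{lem:time} gives $s=1$ and $d=2$. Then $k=4$ and $n=3$, which
is the stated conclusion.

\emph{The case $d\leq s$.} We show that it cannot occur. By Lemma~\ref{lem:time},
and because $k<2(s+1)$, every top element is $P=(p_kv+p_dAx)\dx$. We claim that
$A=0$. Suppose that $w=Ay\neq0$. Then $[p_sy\dx,P]=p_sp_dw\dx$ lies in $\hat\fg$
and commutes with $P$, so $Aw=0$. Put $r=n-1-s$. Differentiating in $t$, we find
in $\hat\fg$ the commuting fields
\[
(p_nv+p_rAx)\dx\qquad\text{and}\qquad p_nw\dx .
\]
Move $q$ as in Lemma~\ref{lem:solv}, so that $v\neq0$ and $\zeta\neq0$ on
$\fg^{n+1}$. The two fields then have lifts $Y_1$, $Y_2$ with $\zeta=0$, whose
symbols are $B_v$ and $B_w$. The bracket $[Y_1,Y_2]$ vanishes at $q$ and has
weight at least $n+r+1$. By \eqref{zeta} and \eqref{compare}, its degree at $q$ is
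at least $r+1$. So its $z$-component $Y_1(Z_2)-Y_2(Z_1)$ has degree at least
$r+2$, and contains no term linear in $x_s$, which has degree $r+1$.

We now compute this term directly. Both fields vanish at $q$, both have
$Z_z(q)=0$, and their $T$-components do not contain $x_s$. If $x_l$ is given the
value $s+1-l$, then their components $X_i$ begin with terms of value at least $n-i$.
So among $X_0,\ldots,X_{n-1}$ only the last can have a term linear in $x_s$, and
this term comes from the lowest part. It is $\binom{n-1}rAx_s$ for $Y_1$, and zero
for $Y_2$. Since $\partial Z_2/\partial x_{n-1}=g(w,\cdot)$ at $q$, we obtain
\[
\tbinom{n-1}r\,g(w,Ax_s)=0\quad\text{for all }x_s .
\]
For $x_s=y$ this says $g(w,w)=0$, a contradiction. The claim follows.

Thus, at every generic state, the top elements commute with $p_sy\dx$. By
\eqref{move}, the space $\fg^k$ does not depend on $x_s$. A fixed
$0\neq Y\in\fg^k$ then satisfies $T=O(t^{d+2})$ and $X-\dot xT=O(t^k)$ along all
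curves $x=t^s\eta$ with small $\eta$. It follows that $X=O(t^k)$ along these
curves. So $Y$ has weight at least $k$ for $s-1$ as well. Since $s\geq d\geq2$,
this contradicts the choice of $s$.
\end{proof}

\begin{lemma}[Positive degrees]
\label{lem:pos}
Let $n\geq3$ and $s=n-2$.
\begin{enumerate}
\item[(i)] A symmetry that has positive degree, or whose symbol is a boost, lies in
$\fg^n$.
\item[(ii)] If some $f\in\fh_1$ has $\alpha\neq0$, then $U=0$ and $\fh_{>0}=\R f$.
\item[(iii)] Otherwise, every symmetry of positive degree lies in $\fg^{n+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $X=O(|t|^n+|t||x|+|x|^2)$ and $T=O(t^2+|x|)$.

(ii) Take $\alpha=1$ and $0\neq w\in U$. By Lemma~\ref{lem:model}(iv),
\[
[f,p_kw\dx]=\tfrac12(k+1)(k-2n+1)\,p_{k+1}w\dx .
\]
Hence $B_w\in\fh$ and $[f,[f,B_w]]\neq0$. By (i), the corresponding double bracket
of symmetries has $s$-degree at least $3$, contrary to
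Proposition~\ref{prop:descent}. So $U=0$, and Lemma~\ref{lem:model}(iv) gives the rest.

(iii) Now $X=O(|t|^{n+1}+t^2|x|+|x|^2)$ and $T=O(|t|^3+|x|)$. This suffices for
$n\geq4$. For $n=3$ we must exclude a linear term $\lambda(x)$ in $T$. For
$N=p_2y\dx$, the field $[N,Y]$ has positive degree and $\alpha=\lambda(y)$. By
\eqref{move}, $Y'$ has positive degree and $\alpha=-\lambda(y)$. So $\lambda=0$.
\end{proof}

\begin{proposition}[Orders at least three]
\label{prop:high}
If $n\geq3$, then $\dim\fg\leq\delta(m,n)$.
\end{proposition}

\begin{proof}
Let $s=n-2$ and $\delta_0=mn+\binom m2+3=\dim\fN+\binom m2+1$.

\emph{Step 1: the case $\fg^{n+1}\neq0$.} Proposition~\ref{prop:descent} applies,
so $n=3$, and a top element $P$ is determined by its $\lambda$. After a
substitution $x\mapsto x+t^2\eta$,
\[
P=t\lambda(x)\dt+\bigl(\Gamma(x,x)+t^2Ax+t^4v\bigr)\dx
\]
with $\Gamma$ symmetric and bilinear. The algebra $\hat\fg$ contains
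\begin{align*}
\dt P&=\lambda(x)\dt+(2tAx+4t^3v)\dx,\\
P_y:=[ty\dx,P]&=t^2\lambda(y)\dt+\bigl(2t\Gamma(x,y)-t\lambda(x)y+t^3Ay\bigr)\dx .
\end{align*}
The $T$-component of $[\dt P,P]=0$ gives $\lambda\Gamma(x,x)=\lambda(x)^2$ and
$\lambda A=0$. Then $[\dt P,P_y]$ has $T=t\lambda(x)\lambda(y)$, so it equals
$\lambda(y)P$. The terms quadratic in $x$ give
\[
\lambda(x)\bigl(2\Gamma(x,y)-\lambda(x)y\bigr)=\lambda(y)\Gamma(x,x),
\]
whence $\Gamma(x,x)=\lambda(x)x$. Take $\lambda(y)=1$. The substitution
$x\mapsto x+t^2Ay$ keeps the form of $P$ and turns $P_y$ into $F=t^2\dt+tx\dx$.
In the new coordinates $0=[F,P]=(2t^3Ax+3t^5v)\dx$. So $A=0$, $v=0$, and
$\hat\fg$ contains $F$ and $\lambda(x)\dt$.

We return to centered coordinates by substituting $x+t^2\eta$ for $x$. After a
small move of $q$ and a rescaling of $P$, we have $\lambda(\eta)=1$. Then
$v(F)\neq0$, and the field $F-\frac12\lambda(x)\dt$ becomes
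\[
K=\bigl(p_2-\tfrac12\lambda(x)\bigr)\dt+t\bigl(x+\lambda(x)\eta\bigr)\dx .
\]
Let $Y_K$ be a lift. Its projection has degree $1$ at $q$, with $\alpha=1$ and
$A=I+\eta\otimes\lambda$. This matrix has the eigenvalue $2$, whereas
Lemma~\ref{lem:model}(iv) allows only $1$ and $5/2$. Hence $\zeta(Y_K)\neq0$.
Correcting a lift of $F$ by a multiple of $Y_K$, we get $U\neq0$ from
Lemma~\ref{lem:comm}(i). By Lemma~\ref{lem:pos}, $\alpha=0$ on $\fh_1$, and
$\dim\fh_{>0}\leq\dim\fg^4$.

A second top element gives $Y_{K^*}$ in the same way. Some nontrivial combination
of $Y_K$ and $Y_{K^*}$ has $\zeta=0$, hence $\alpha=0$ and $A=0$. So
$\eta\otimes\lambda=\eta^*\otimes\lambda^*$, and the two top elements are
proportional. Therefore $\dim\fh_{>0}\leq1$. For $m=1$ this gives
$\dim\fg\leq5+2+1=8$.

Let $m\geq2$. A lift of $\dt K$, corrected by a multiple of $Y_K$, has a symbol of
degree zero with $A=I+\eta\otimes\lambda$, which is not conformal. So $\ell$ is not
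quadratic, and $\dim\fg\leq\delta_0+\dim\fh_{>0}$ by Lemma~\ref{lem:zero}. This
suffices if $m=2$ or $\fh_{>0}=0$. Otherwise $m\geq3$ and $\fh_1=\R p_4w\dx$ with
$0\neq w\in U$. The isotropy algebra of $\fh_0$ at a point where $C\neq0$ then fixes
$w$ and preserves a nonzero cubic form on $w^\perp$. Its dimension is at most
$\binom{m-2}2<\binom{m-1}2$, and so $\dim\fg\leq\delta_0$.

\emph{Step 2: if $\fg^{n+1}=0$, then $\fh_0$ does not contain $B_v$ for all
$v\in\R^m$.} Suppose that it does. By Lemma~\ref{lem:pos}(i), the space
$\mathfrak b=\fg^n\cap\ker\zeta$ contains a symmetry $Y_v$ with symbol $B_v$ for
each $v\neq0$. The algebra $\fg^n$ is abelian, and it depends only on the
$(n-2)$-jet of $q$. Since $Y_v$ has $\partial Z/\partial x_{n-1}\neq0$, genericity
shows that $\zeta\neq0$ on $\fg^n$. Subtracting a suitable $Y_v$, we obtain
$Y\in\fg^n$ with
\[
\zeta(Y)\neq0,\qquad \hat Y=\bigl(\alpha p_2+\lambda(x)\bigr)\dt+tAx\dx ,
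\]
where $\lambda=0$ unless $n=3$. On $x=0$, the relations $[\hat Y,\hat Y_v]=0$
read $\lambda(v)=0$ and $\alpha p_2p_{n-1}v=tp_nAv$. So $\hat Y$ is a nonzero
multiple of $t^2\dt+ntx\dx$, and $H=2t\dt+nx\dx$ lies in $\hat\fg$.

A lift of $H$, corrected by a multiple of $Y$, vanishes at $q$ and therefore
normalizes $\mathfrak b$. On point fields of weight $n$, the operator $\ad H$ has
the eigenvalue $n$ on $p_nv\dx$, and $2$ or $n-2$ on the other monomials. Since
$n\neq2$, some $Y_1\in\mathfrak b$ has $\hat Y_1=p_nv\dx$ with $v\neq0$. This
field commutes with its $t$-derivative. Lemma~\ref{lem:comm}(i) now gives a
nonzero element of $\fg^{n+1}$, a contradiction.

\emph{Step 3: the case $\fg^{n+1}=0$.} By Step~2 and Lemmas~\ref{lem:zero} and
\ref{lem:pos}, $\dim\fg\leq\delta_0+1$. This suffices if $m=2$ or $(m,n)=(1,3)$.
In the other cases we assume equality and show that the problem is classical.

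Equality means that $U=0$, that $\fh=\fN\oplus\fh_0\oplus\R f$ where $f$ has
$\alpha=1$, and that $\fh_0$ is transitive near a point $u_0$ with $C(u_0)\neq0$,
with isotropy algebra $\fk$ of dimension $\binom{m-1}2$. A substitution
$x\mapsto x+p_n\eta$ gives $f=p_2\dt+\frac{n-1}2tx\dx$. Then
$\ell-\frac{n+1}2\ell'(u)u$ is affine. Adding to $z$ a linear function of
$(t,x_{n-1})$, we make $\ell$ homogeneous of degree $2/(n+1)$, and then $f$ has
$Z=0$. The fields $\dt$, $h=[\dt,f]$ and $f$ span $\mathfrak{sl}(2)$. From
$[\fh_0,f]\subset\R f$ and the homogeneity of $\ell$, we get $\fh_0=\R h\oplus\fl$,
where $\fl$ consists of fields $Ax\dx+\beta z\dz$. Thus
\begin{equation}
\label{module}
\fh=\mathfrak{sl}(2)\oplus\fl\oplus\R\dz\oplus(\R^n\otimes\R^m),
\end{equation}
where the last summand is spanned by the fields $p_kv\dx$, $k<n$, and $\R^n$ is an
irreducible $\mathfrak{sl}(2)$-module.

If $m=1$, then $\fl=0$. Let $m\geq3$. The algebra $\fh_0$ acts linearly on the
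controls and contains the scalars. So $u_0\neq0$ and $\fk=\mathfrak{so}(u_0^\perp)$.
Decomposing $\mathfrak{gl}(m)$ under $\fk$, we see that $\R I\oplus\fk$ has an
invariant complement in $\fh_0$ consisting of maps $R_y$, $y\in u_0^\perp$, with
$R_yu_0=y$ and $R_yy'=\mu(y,y')u_0$ for $y'\in u_0^\perp$. They lie in
$[\fk,\fh_0]$, so they preserve $\ell$. Differentiating $\ell'(u)R_yu=0$ at $u_0$
gives $g(y,y')+\mu(y,y')\ell'(u_0)u_0=0$. So $\mu$ is a nonzero multiple of $g$,
and $\fl$ is the orthogonal algebra of a nondegenerate form on $\R^m$. It is
semisimple and absolutely irreducible.

Let $F$ be the symmetry with symbol $f$, and let $H=[Y,F]$, where
$\sigma(Y)=\dt$. Then $[H,F]=F$, and Morozov's lemma gives a subalgebra
$\fs\cong\mathfrak{sl}(2)$ containing $H$ and $F$. The operator $\ad H$ has the same
eigenvalues on $\fg$ as $\ad h$ on $\fh$. So the centralizer of $\fs$ has dimension
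$\dim\fl+1$. Its symbols commute with $f$ and $h$, and thus span $\fl\oplus\R\dz$.
Its elements that vanish at $q$ form a copy of $\fl$. By complete reducibility and
\eqref{module},
\[
\fg=\fs\oplus\fl\oplus\R W\oplus V,\qquad \sigma(W)=\dz,\quad[W,\fs\oplus\fl]=0,
\]
with $V\cong\R^n\otimes\R^m$ as a module over $\fs\oplus\fl$. This module is
absolutely irreducible, and it occurs only once since $(m,n)\neq(1,3)$. So $\ad W$
is a scalar on $V$.

If this scalar were zero, $W$ would be central in the transitive algebra $\fg$ and
vertical at $q$, hence vertical. So it is not zero, $V$ is an abelian ideal, and
$\fg'=\fs\oplus\fl\oplus V$ is an ideal of codimension one that contains the
stabilizer of $q$. Its orbits foliate the state space by hypersurfaces transverse to
$\dz$. Take a new action variable $\tilde z$ that is constant on them, and let
$\tilde L=D\tilde z$. The elements of $\fg'$ now have no $\tilde z$-component and do
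not depend on $\tilde z$. They satisfy $Y(\tilde L)+\tilde L\,DT=0$, and they are
transitive on an open set of $n$-jets. Hence
$\tilde L=\phi(\tilde z)L_0(t,x_0,\ldots,x_n)$ on an open set. The variable
$\int d\tilde z/\phi$ makes the problem classical there, a contradiction.
\end{proof}

\begin{proposition}[Order two]
\label{prop:two}
If $n=2$ and $m\geq2$, then $\dim\fg\leq\delta(m,2)$.
\end{proposition}

\begin{proof}
Here $s=0$, so $\fg^k$ consists of the symmetries whose projections vanish to
order $k$ at the point $(t,x)$. Suppose that
$\dim\fg>\delta(m,2)=(2m+2)+\bigl(m+\binom m2+1\bigr)$. By
Lemma~\ref{lem:model}(iii), $\dim\fG_1\leq m+1$ and $\fG_d=0$ for $d\geq2$.

If $C(u_0)\neq0$ for some $u_0$, then Lemma~\ref{lem:zero} forces
$\dim\fG_1=m+1$. In the second grading at $u_0$, used in the proof of
Lemma~\ref{lem:model}(iii), some element of $\fG_1$ then has lowest part
$t^2\dt+3tx\dx$. Its bracket with $\dt$ acts on the controls as a dilation about
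$u_0$, contrary to Lemma~\ref{lem:model}(ii). So $\ell$ is quadratic at all generic
states. Consequently, symmetries of positive degree lie in $\fg^2$. Also
$\fh_1\neq0$, because $E\notin\fh_0$.

\emph{We claim that the vectors $v(R)$, for cubic $R\in\hat\fg$, fill $\R^m$.}
Suppose first that some $F\in\fg$ has a symbol of degree one with $T\neq0$. Apply
\eqref{move} with $N=ty\dx$, whose flow fixes the point $(t,x)$. Then $F'\in\fg^2$,
and its symbol is a nonzero multiple of $B_y$. So $[F,F']\in\fg^3$, and its symbol
is a nonzero multiple of $p_3y\dx$, as required.

Otherwise $\fh_1=\{p_3v\dx:v\in V\}$ for a subspace $V$ of dimension $i>0$, which
is preserved by $\fh_0$. Then $\dim\fg\leq\delta(m,2)-i(m-i)+i$, so $i=m$. By
\eqref{move}, the space of symmetries of positive degree does not depend on $x_1$.
Its elements thus satisfy $T=O(t^3)$ and $X-\eta T=O(t^3)$ along all lines
$x=t\eta$ with small $\eta$. They lie in $\fg^3$, and the claim is proved.

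Let $\fa$ be an ideal with $\fa^3\neq0$. Regard a top element $P$ of $\hat\fa$ as
a homogeneous polynomial map of $\R^{m+1}$. Let $R\in\hat\fg$ be homogeneous of
polynomial degree $l\geq3$, and let $e\in\R^{m+1}$. Since $\fa$ is an ideal, $P$
commutes with $R$ and with $\partial_eR$. At the point $e$, these relations read
\[
dR(e)P(e)=dP(e)R(e),\qquad (l-1)\,dR(e)P(e)=l\,dP(e)R(e).
\]
So $dP(e)R(e)=0$. By the claim, $dP(e)$ has rank at most one for $e$ near $\dt$.
By Euler's identity its image contains $P(e)$. Hence $P=\phi\,c$, with $\phi$ a
scalar polynomial and $c$ a constant vector. Taking $R=P$ gives $\partial_c\phi=0$.
Therefore all derivatives of $P$ commute with each other. After a small change of
$x_1$ we have $v(P)\neq0$, and Lemma~\ref{lem:comm}(ii) gives $[\fa,\fa]^3\neq0$.

Finally, elements of $\fg^3$ have $0$-degree at least $2$, while all elements of
$\fg$ have $0$-degree at least $-1$. So $0\neq\fg^3\subset\fr$. By the previous
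paragraph, the derived series of $\fr$ never ends, which is a contradiction.
\end{proof}

It remains to allow contact fields.

\begin{proposition}[Scalar problems]
\label{prop:scalar}
If $m=1$, $n\geq3$ and the problem is nonclassical, then $\dim\fg\leq\delta(1,n)$.
\end{proposition}

\begin{proof}
Since $\delta(1,n)\geq8$, we may assume that $\dim\fg\geq9$. Apply
Theorem~\ref{thm:lie} to the complexified projection of $\fg$. An invariant field of
lines must be real, since otherwise its conjugate would be a second one. In that case
a local contact transformation turns all the $\bar Y$ into point fields. As
$n\geq3$, it is affine in $x_n$, and it preserves (A) up to the sign of $z$. It also
preserves verticality. So Proposition~\ref{prop:high} applies.

It remains to exclude $\mathfrak{sp}(4,\mathbb C)$, of dimension $10$, for
$n=3,5,6$. We complexify, and use the coordinates of Theorem~\ref{thm:lie}. On the
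curve $x=t^3$, the characteristics restrict onto the polynomials of degree at most
$6$. The kernel of the restriction is $\mathfrak{sl}(2)=\langle e,h,f\rangle$, where
$h=2t\dt+6x\dx$ and $[h,f]=2f$. It has an irreducible complement with basis
$v_0,\ldots,v_6$, where $v_i$ restricts to $t^i$ and $[h,v_i]=(2i-6)v_i$. So the
$n$-jet of the curve at $t=0$ has an open orbit, and its stabilizer is
\[
\fp=\langle h,f,v_{n+1},\ldots,v_6\rangle .
\]
We may assume that it is the jet of a generic point of $M$. Let
$\mathfrak i\subset\fp$ be the stabilizer of that point.

If $h\in\mathfrak i$, then Lemma~\ref{lem:model}(i) shows that $h$ has
$\beta=2+2(6-2n)=14-4n\neq0$. So $\fp$ does not act trivially on the $z$-line, and
$\mathfrak i$ has codimension one in $\fp$. If $\mathfrak i$ is not the nilradical
of $\fp$, we may conjugate so that $h\in\mathfrak i$. Then $\ad h$ acts on
$\fp/\mathfrak i$ by $4n-14$. This number must be $2$, or $2i-6$ with $n<i\leq6$,
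which leaves only $n=5$ and $\mathfrak i=\langle h,f\rangle$. In both cases
$f\in\mathfrak i$, while one of $[f,e]$ and $[f,v_n]$ is not in $\mathfrak i$.

The tangent space of $M$ is $\fg/\mathfrak i$. The plane annihilated by the
Pfaffian system is invariant under $\ad f$, and it projects isomorphically onto
$\langle e,v_n\rangle\subset\fg/\fp$. The operator $\ad f$ kills the latter plane,
hence also the former. Being nilpotent, it also kills the line $\fp/\mathfrak i$.
So both $[f,e]$ and $[f,v_n]$ lie in $\mathfrak i$, a contradiction.
\end{proof}

We can now prove our main theorem.

\begin{theorem}[Maximal symmetry of nonclassical problems \eqref{PH}]
\label{thm:main}
Assume \textup{(A)}, and let $\delta(m,n)$ be given by \eqref{delta}.
\begin{enumerate}
\item[(i)] A nonclassical problem has at most $\delta(m,n)$ linearly independent
symmetries, and hence at most $\delta(m,n)$ linearly independent Noether constants
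\eqref{constant}. A problem with more is classical near every point of a dense open
subset of $M$.
\item[(ii)] For every pair $(m,n)$ allowed by \textup{(A)}, some nonclassical
problem has exactly $\delta(m,n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Propositions~\ref{prop:high}--\ref{prop:scalar}, applied to
each box in $M$. For (ii) we give examples. Superscripts denote components.

(a) \emph{The general case.} On the set where the expression in parentheses is
positive, let
\[
L=\Bigl(z+u^1+\tfrac12\sum_{i\geq2}(u^i)^2\Bigr)^2 .
\]
Its Hessian is positive definite. The following fields satisfy \eqref{sym}: the
field $\dt$, the fields $p_kv\dx$ with $k<n$, the rotations of $(x^2,\ldots,x^m)$, and
\begin{gather*}
p_n\partial_{x^1}-\dz,\qquad p_n\partial_{x^i}-x^i\partial_{x^1}\quad(i\geq2),\\
t\dt+(n-1)x^1\partial_{x^1}+\bigl(n-\tfrac12\bigr)\sum_{i\geq2}x^i\partial_{x^i}-z\dz .
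\end{gather*}
Their number is $mn+\binom m2+3$.

(b) \emph{The case $m=2$, $n\geq3$.} Where $u^1>0$ and $u^2+zu^1>0$, let
\[
L=-\bigl(u^1(u^2+zu^1)\bigr)^{1/(n+1)} .
\]
Its Hessian is positive definite, because the exponent lies in $(0,\frac12)$. There
are $2n+5$ symmetries: the fields $p_kv\dx$ with $k<n$, the fields
$\tau\dt+\frac{n-1}2\dot\tau x\dx$ with $\tau=1,t,t^2$, and
\[
x^1\partial_{x^2}-\dz,\qquad nx^1\partial_{x^1}+(n+2)x^2\partial_{x^2}+2z\dz .
\]

The remaining examples come from projective structures on curves, that is, from
equations $\ddot\varphi+V\varphi=0$ for densities $\varphi$ of weight $-\frac12$.
The variable $y=\dot\varphi/\varphi$ satisfies $\dot y=-y^2-V$. Under a change of
parameter with derivative $J$, it becomes $J^{-1}(y+\dot J/2J)$. If a group acting
on curves preserves their projective structures, this rule lifts it to a group of
symmetries of the Riccati equation.

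(c) \emph{The case $n=2$.} Let $\kappa$ be the Euclidean curvature of the curve
$(t,x(t))$ in $\R^{m+1}$. The projective structure with $V=\kappa^2/4$ in the arc
length parameter is M\"obius invariant. This is the invariance of Ahlfors' Schwarzian
derivative \cite{Ahlfors,CG}. Taking $z=-y$ in that parameter, we obtain
\[
L=\bigl(z^2+\tfrac14\kappa^2\bigr)\sqrt{1+|x_1|^2}.
\]
Here $\kappa^2$ is a positive definite quadratic form in $u$, and the M\"obius group
has dimension $(m+2)(m+3)/2$.

(d) \emph{The cases $m=1$, $n=3,4$.} Consider the curve $[1:t:x]$ in
$\mathbb P^2$, and the curve $[1:t:x_1:tx_1-2x]$ in $\mathbb P^3$. The group
$SL(3,\R)$ acts on the first by point transformations, and $Sp(4,\R)$ acts on the
second by contact transformations. If the homogeneous coordinates of a curve in
$\mathbb P^{n-1}$ solve
$w^{(n)}+na_1w^{(n-1)}+\binom n2a_2w^{(n-2)}+\cdots=0$, then
$V=\frac3{n+1}(a_2-a_1^2-\dot a_1)$ defines its Laguerre--Forsyth projective
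structure, which is projectively invariant \cite{Wilczynski}. Put
$\rho=x_n/x_{n-1}$. For our curves the equations are $w'''-\rho w''=0$ and
$w''''-2\rho w'''+(\rho^2-\dot\rho)w''=0$. Both give
$V=\frac{\dot\rho}{n+1}-\frac{\rho^2}{n(n+1)}$. With $z=y+\frac\rho{n+1}$, the
Riccati equation becomes $\dot z=L$, where
\[
L=\frac{\rho^2}{n(n+1)}-\Bigl(z-\frac\rho{n+1}\Bigr)^2 .
\]
We have $L_{uu}>0$, and the two groups have dimensions $8$ and $10$.

Finally, we check that the examples are nonclassical. Let $Z(q)$ satisfy $DZ=ZL_z$
on an open set. Then $Z_zL-ZL_z$ is affine in $u$. In (a), (c) and (d), the function
$L_{u^1u^1}$ does not depend on $z$, so $Z_z=0$. Differentiating $DZ=ZL_z$ in $z$ then
gives $ZL_{zz}=0$, and $Z=0$. In (b), $Z_zL-ZL_z$ is also homogeneous of degree
$2/(n+1)$ in $u$, so it vanishes. Since $L_z/L$ depends on $u$, again $Z=0$.
\end{proof}


\section{Conclusion}
\label{sec:conc}

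Under (A), we have found the largest number of Noether symmetries of \eqref{PH},
both among all problems and among the nonclassical ones. Beyond the threshold
\eqref{delta} there is, locally on a dense open set, a nonzero vertical symmetry
$Z\dz$. Then $\psi_zZ$ is constant along every admissible curve, so the nonlocal
factor in the conservation laws of \cite{SMT15} is, up to a constant, a function of
the state.

For $n=1$, and for $(m,n)=(1,2)$, symmetries can mix the action with the other
variables, as in Cartan's $14$-dimensional example \cite{Cartan}, and
Lemma~\ref{lem:proj} fails. We have not treated indefinite Hessians, or generalized
symmetries that do not act on $M$. We also leave open the classification of the
nonclassical problems that attain \eqref{delta}.


\begin{thebibliography}{99}

\bibitem{Ahlfors}
L. V. Ahlfors,
\emph{Cross-ratios and Schwarzian derivatives in $\R^n$},
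in Complex Analysis, Birkh\"auser, Basel, 1988, 1--15.

\bibitem{AKO}
I. M. Anderson, N. Kamran and P. J. Olver,
\emph{Internal, external, and generalized symmetries},
Adv. Math. \textbf{100} (1993), 53--100.

\bibitem{AK}
I. Anderson and B. Kruglikov,
\emph{Rank 2 distributions of Monge equations: symmetries, equivalences, extensions},
Adv. Math. \textbf{228} (2011), 1435--1465. {\tt arXiv:0910.5946}

\bibitem{Bourbaki}
N. Bourbaki,
\emph{Lie groups and Lie algebras}, Chapter I, \S5, and Chapter VIII, \S11,
Springer, Berlin.

\bibitem{Cartan}
\'E. Cartan,
\emph{Les syst\`emes de Pfaff \`a cinq variables et les \'equations aux
d\'eriv\'ees partielles du second ordre},
Ann. Sci. \'Ecole Norm. Sup. (3) \textbf{27} (1910), 109--192.

\bibitem{CG}
M. Chuaqui and J. Gevirtz,
\emph{Simple curves in $\R^n$ and Ahlfors' Schwarzian derivative},
Proc. Amer. Math. Soc. \textbf{132} (2004), 223--230.

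\bibitem{LGL}
M. de Le\'on, J. Gaset and M. Lainz,
\emph{Inverse problem and equivalent contact systems}, 2021.
{\tt arXiv:2110.04815}

\bibitem{LGLMR}
M. de Le\'on, J. Gaset, M. Lainz, M. C. Mu\~noz-Lecanda and N. Rom\'an-Roy,
\emph{Higher-order contact mechanics}, 2020. {\tt arXiv:2009.12160}

\bibitem{DK}
B. Doubrov and B. Komrakov,
\emph{Contact Lie algebras of vector fields on the plane},
Geom. Topol. \textbf{3} (1999), 1--20.

\bibitem{DZ11}
B. Doubrov and I. Zelenko,
\emph{Equivalence of variational problems of higher order},
Differential Geom. Appl. \textbf{29} (2011), 255--270. {\tt arXiv:1004.1730}

\bibitem{DZ26}
B. Doubrov and I. Zelenko,
\emph{Generalized pseudo-product structures and finite type distributions via
abnormal extremals}, 2026. {\tt arXiv:2605.12307}

\bibitem{GG}
B. Georgieva and R. Guenther,
\emph{First Noether-type theorem for the generalized variational principle of Herglotz},
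Topol. Methods Nonlinear Anal. \textbf{20} (2002), 261--273.

\bibitem{GTF}
T. M. N. Gon\c{c}alves, D. F. M. Torres and G. S. F. Frederico,
\emph{Invariantised Euler--Lagrange equations and conserved quantities for
nonconservative Herglotz variational problems}, 2026. {\tt arXiv:2605.29065}

\bibitem{GGGL}
F. Gonz\'alez-Gasc\'on and A. Gonz\'alez-L\'opez,
\emph{Symmetries of differential equations. IV},
J. Math. Phys. \textbf{24} (1983), 2006--2021.

\bibitem{GL}
A. Gonz\'alez-L\'opez,
\emph{Symmetry bounds of variational problems},
J. Phys. A \textbf{27} (1994), 1205--1232.

\bibitem{Herglotz}
G. Herglotz,
\emph{Ber\"uhrungstransformationen},
Lectures at the University of G\"ottingen, 1930.

\bibitem{KT}
B. Kruglikov and D. The,
\emph{The gap phenomenon in parabolic geometries},
J. Reine Angew. Math. \textbf{723} (2017), 153--215.

\bibitem{Olver}
P. J. Olver,
\emph{Equivalence, invariants, and symmetry},
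Cambridge University Press, Cambridge, 1995.

\bibitem{SMT14}
S. P. S. Santos, N. Martins and D. F. M. Torres,
\emph{Higher-order variational problems of Herglotz type},
Vietnam J. Math. \textbf{42} (2014), 409--419. {\tt arXiv:1309.6518}

\bibitem{SMT15}
S. P. S. Santos, N. Martins and D. F. M. Torres,
\emph{Noether's theorem for higher-order variational problems of Herglotz type},
2015. {\tt arXiv:1507.05911}

\bibitem{Tanaka}
N. Tanaka,
\emph{On differential systems, graded Lie algebras and pseudo-groups},
J. Math. Kyoto Univ. \textbf{10} (1970), 1--82.

\bibitem{Wilczynski}
E. J. Wilczynski,
\emph{Projective differential geometry of curves and ruled surfaces},
Teubner, Leipzig, 1906.

\end{thebibliography}

\end{document}
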